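# A Joint Succinctness Map for Knowledge Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge compilation map of Darwiche and Marquis compares the succinctness of twelve languages, two at a time. We determine exactly which sets of these languages can be the ones in which a single family of Boolean functions has polynomial size. There are 51 such sets. Of these, 43 occur with exponential size in all remaining languages, while the other 8 occur but force a quasi-polynomial upper bound on `FBDD` size. The central step is an unconditional lower bound: a monotone function with at most $N$ prime implicants and at most $N$ prime implicates can require `d-DNNF` sentences of size $N^{\Omega(\log N)}$. This extends a bound of Jukna, Razborov, Savický and Wegener from decision trees to the most succinct language of the map that supports model counting. Assuming the Exponential Time Hypothesis, we also show that no deterministic algorithm counts models from both prime forms in time $N^{o(\log N)}$.

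## 1. Introduction

Darwiche and Marquis (2002) ranked propositional languages by succinctness, so that a designer can select the most compact one that supports the operations an application needs. Their table left several entries open, and later work has answered all of them negatively. Prime implicates can be exponentially smaller than `DNNF` (Bova, Capelli, Mengel, & Slivovsky, 2014, 2016). A list of models can be superpolynomially smaller than the prime implicates (Kaleyski, 2016). Most recently, prime implicants were separated from `d-DNNF`, superpolynomially by van Bremen and Pote (2026) and exponentially by Mengel and Vinall-Smeeth (2026).

A pairwise table, even a complete one, does not say what follows when a theory is small in several languages at once, and something does follow. Neither a short `DNF` nor a short `CNF` guarantees a subexponential `d-DNNF`. Yet a function that has both has a decision tree of quasi-polynomial size (Ehrenfeucht & Haussler, 1989). If such a bound could be made polynomial for `d-DNNF`, the map would be missing a relationship that no pairwise comparison can detect.

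We show that no such polynomial relationship exists, for any combination of the languages. We also show that the one above is the only obstacle to exponential gaps. Our results are the following.

- Some monotone functions with at most $N$ prime implicants and $N$ prime implicates need `d-DNNF` size $N^{\Omega(\log N)}$.
- Some monotone functions of size at most $N$ in both prime forms and in `d-DNNF` need `FBDD` size $N^{\Omega(\log N/\log\log N)}$.
- Under the Exponential Time Hypothesis, counting models from both prime forms is not possible in deterministic time $N^{o(\log N)}$.
- Exactly 51 sets of languages arise as the set in which some family has polynomial size. Exactly 43 of them arise with exponential size in every other language.

The closest earlier result is due to Jukna, Razborov, Savický, and Wegener (1999), who proved an $N^{\Omega(\log N)}$ bound for decision trees. Their example is a read-once formula, so it has a linear-size `OBDD`. The exponential separations above cannot take its place: by the Ehrenfeucht–Haussler bound, the functions involved cannot have both a short `DNF` and a short `CNF`. To our knowledge, no superpolynomial `d-DNNF` bound was known for functions that have both.

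Section 2 fixes the languages and defines profiles. Section 3 presents the two size bounds, Section 4 the bound on counting, and Section 5 the classification. Section 6 concludes. All propositions are proved in Appendix A.

## 2. The Languages and Their Profiles

We use the definitions of Darwiche and Marquis (2002). An `NNF` sentence is a rooted DAG of and-nodes and or-nodes over literals and constants, and its size is its number of edges. Table 1 recalls the subsets we need.

| Language | Restriction |
|---|---|
| `DNNF` | children of an and-node have disjoint sets of variables |
| `d-DNNF` | `DNNF`, and children of an or-node are pairwise inconsistent |
| `sd-DNNF` | `d-DNNF`, and children of an or-node mention the same variables |
| `FBDD` | decision diagram testing each variable at most once per path |
| `OBDD` | `FBDD` whose tests follow some order |
| $\texttt{OBDD}_<$ | `FBDD` whose tests follow a fixed order $<$ |
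| `DNF`, `CNF` | disjunction of terms, conjunction of clauses |
| `IP`, `PI` | all prime implicants, all prime implicates |
| `MODS` | list of all models |

Table 1: The subsets of `NNF` that are ranked by succinctness.

We write $|f|_{\mathbf L}$ for the least size of a sentence of $\mathbf L$ that represents the function $f$. We write $ip(f)$ and $pi(f)$ for the numbers of its prime implicants and prime implicates. Logarithms are binary. Since `sd-DNNF` and `d-DNNF` are equally succinct, we treat them as one language.

**Definition 2.1 (Profile)** *A family $(f_k)_{k\ge1}$ of Boolean functions is* small *in $\mathbf L$ if $|f_k|_{\mathbf L}$ is bounded by a polynomial in $k$. It is* exponential *in $\mathbf L$ if $|f_k|_{\mathbf L}\ge 2^{k^\varepsilon}$ for some $\varepsilon>0$ and all large $k$. Its* profile *is the set of languages in which it is small. The family is* sharp *if it is exponential in every language outside its profile.*

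The positive entries of the original map (Darwiche & Marquis, 2002, Proposition 3.1) say that smallness is passed along the following arrows:

$$
\begin{aligned}
&\texttt{MODS}\Rightarrow\texttt{OBDD}_<\Rightarrow\texttt{OBDD}\Rightarrow\texttt{FBDD}\Rightarrow\texttt{d-DNNF}\Rightarrow\texttt{DNNF}\Rightarrow\texttt{NNF},\\
&\texttt{MODS}\Rightarrow\texttt{IP}\Rightarrow\texttt{DNF}\Rightarrow\texttt{DNNF},\\
&\texttt{MODS}\Rightarrow\texttt{CNF},\qquad \texttt{PI}\Rightarrow\texttt{CNF}\Rightarrow\texttt{NNF}.
\end{aligned}\tag{1}
$$

**Definition 2.2 (Closure)** *The* closure *of a set of languages consists of all languages reachable from it by zero or more arrows of (1). A set is* closed *if it equals its closure.*

Every profile is closed. Two classical results constrain sizes further. They also bound `FBDD` and `d-DNNF` size, because a decision tree is an `FBDD`.

- **Size bound** (Ehrenfeucht & Haussler, 1989; see Jukna et al., 1999). If a function of $n$ variables has a `DNF` and a `CNF` with $N$ terms and clauses in total, then it has a decision tree of size $2^{O(\log^2N\log n)}$.
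- **Length bound** (Blum & Impagliazzo, 1987; see Jukna, 2012). If a function has a `DNF` with terms of length at most $w$ and a `CNF` with clauses of length at most $w'$, then it has a decision tree of depth at most $ww'$.

## 3. On the Succinctness of Paired Prime Forms

Having both `PI` and `IP` small is a stronger assumption than having both `CNF` and `DNF` small. Our main lower bound shows that it still does not yield a polynomial `d-DNNF`.

**Proposition 3.1** *There is a constant $c>0$ with the following property. For all sufficiently large $a$ and all $b$ with $a\le b\le 2^{\sqrt a}$, some monotone function $f$ of $O(\log a\log b)$ variables has at most $a$ prime implicants, each of length $O(\log a)$, and at most $b$ prime implicates, each of length $O(\log b)$, while*

$$|f|_{\texttt{d-DNNF}}\ \ge\ 2^{c\log a\log b}.$$

Taking $a=b=N$ gives $N^{\Omega(\log N)}$, a bound that is also strongly exponential in the number of variables. For terms and clauses of these lengths, the length bound shows that Proposition 3.1 is optimal up to the value of $c$. For unrestricted lengths and $a=b$, the size bound exceeds it by a factor $O(\log n)$ in the exponent.

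The function is a balanced and/or tree whose inputs are overlapping monotone functions of constant size. The tree, which is the example of Jukna et al. (1999), keeps both prime forms short. As a real polynomial, however, it has full degree. We use this to express the parity of the number of edges induced in an expander as a signed sum of relatively few conditionings of $f$. That parity is almost uncorrelated with every balanced rectangle, whereas each conditioning of a small `d-DNNF` is a sum of few balanced rectangles.

Several ingredients have precedents. The passage from `d-DNNF` to rectangles is due to Bova et al. (2016). Correlation bounds were used against disjoint rectangle covers by Sauerhoff (2003), and by Mengel and Vinall-Smeeth (2026), who test a `DNF` against the parity of its satisfied terms. Turning degree into a communication bound is the theme of the pattern matrix method (Sherstov, 2011), and making a function monotone one slice at a time goes back to Berkowitz (1982). What we add is one set of monotone inputs that makes *every* full-degree outer function hard (Lemma A.5). The outer function can then be chosen to control the size in the other languages.

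The classification also needs functions for which `d-DNNF` succeeds and `FBDD` fails.

**Proposition 3.2** *For all sufficiently large $d$ and $n=24d\,4^d$, there is a monotone function $f$ of $n$ variables such that*

$$|f|_{\texttt{PI}}+|f|_{\texttt{IP}}\le2^{O(\sqrt{n\log n})},\qquad |f|_{\texttt{d-DNNF}}=O(n^5),\qquad |f|_{\texttt{FBDD}}\ge2^{n/24}.$$

In terms of a common bound $N$ on the first three sizes, the last is $N^{\Omega(\log N/\log\log N)}$. The function is a monotone version of the pointer functions long used against read-once branching programs (see Wegener, 2000). Its address is computed by and/or trees, so the address has short certificates but takes many tests to discover.

## 4. Querying Paired Prime Forms

Each of `PI` and `IP` supports every query of the original map except model counting (**CT**). One may hope that keeping both forms supplies the missing query. Proposition 3.1 excludes doing so through `d-DNNF`. The same signed sum excludes every other method, under a standard assumption.

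By the sparsification lemma, the Exponential Time Hypothesis (ETH) implies that for some $\eta>0$, no deterministic algorithm decides the consistency of 3-CNF formulas with $M$ clauses in time $O(2^{\eta M})$ (Impagliazzo, Paturi, & Zane, 2001).

**Proposition 4.1** *Assume ETH. There is $\kappa>0$ such that no deterministic algorithm, given the* `PI` *and* `IP` *sentences of a monotone function, of total size $N$, counts its models in time $O(N^{\kappa\log N})$.*

Under ETH, therefore, no compiler running in time $N^{o(\log N)}$ maps paired prime forms into a language satisfying **CT**, whether or not that language is on the map. By contrast, one can check in time $N^{o(\log N)}$ that the two monotone sentences are equivalent (Fredman & Khachiyan, 1996).

## 5. Classifying Profiles

The classification is assembled from the families in Table 2.

| Row | Small in the closure of | Large in | Lower bound |
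|---|---|---|---|
| 1 | `PI`, `IP`, $\texttt{OBDD}_<$ | `MODS` | exponential |
| 2 | `MODS` | `PI` | exponential |
| 3 | `PI`, `DNF`, $\texttt{OBDD}_<$ | `IP` | exponential |
| 4 | `PI`, $\texttt{OBDD}_<$ | `DNF` | exponential |
| 5 | `IP`, $\texttt{OBDD}_<$ | `CNF` | exponential |
| 6 | `PI`, `IP`, `OBDD` | $\texttt{OBDD}_<$ | exponential |
| 7 | `PI`, `IP`, `FBDD` | `OBDD` | exponential |
| 8 | `PI`, `IP`, `d-DNNF` | `FBDD` | $k^{\Omega(\log k/\log\log k)}$ |
| 8a | `IP`, `d-DNNF` | `FBDD` | exponential |
| 8b | `PI`, `d-DNNF` | `FBDD` | exponential |
| 9 | `PI`, `IP` | `d-DNNF` | $k^{\Omega(\log k)}$ |
| 9a | `IP` | `d-DNNF` | exponential |
| 9b | `PI`, `DNNF` | `d-DNNF` | exponential |
| 10 | `PI` | `DNNF` | exponential |
| 11 | none | `NNF` | exponential |

Table 2: Separating families.

**Proposition 5.1** *For each row of Table 2, some family has the stated properties.*

Rows 8 and 9 come from Section 3. Rows 1–7 and 11 use elementary examples of familiar kinds; for row 2, compare Kaleyski (2016). Row 10 is a theorem of Bova et al. (2014), and row 9a is a theorem of Mengel and Vinall-Smeeth (2026). Separations like row 8a are known from query compilation (Jha & Suciu, 2013; Beame, Li, Roy, & Suciu, 2014). Our lemmas give rows 8a and 9a at no extra cost, so we include their proofs.

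**Definition 5.1** *A closed set is* exceptional *if it contains* `DNF` *and* `CNF` *but not* `FBDD`.

**Proposition 5.2**

1. *A set of languages is a profile iff it is closed. There are 51 such sets, including the empty one.*
2. *A closed set is the profile of a sharp family iff it is not exceptional. There are 43 such sets.*
3. *Every family with one of the 8 exceptional profiles has* `FBDD` *size $k^{O(\log^2k)}$. Each exceptional profile is realized by a family that is exponential in all missing languages other than* `FBDD` *and* `d-DNNF`*, has* `FBDD` *size $k^{\Omega(\log k/\log\log k)}$, and has* `d-DNNF` *size $k^{\Omega(\log k)}$ if* `d-DNNF` *is missing.*

In particular, suppose that $|f|_{\mathbf L}$ is bounded, for all $f$, by a polynomial in $|f|_{\mathbf L_1}+\dots+|f|_{\mathbf L_r}$. Applying part 1 to the closure of $\{\mathbf L_1,\dots,\mathbf L_r\}$ shows that $\mathbf L$ is reachable in (1) from a single $\mathbf L_i$.

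## 6. Conclusion

The positive succinctness results of Darwiche and Marquis are complete in a strong sense. Combining any number of their twelve languages gives no polynomial size guarantee beyond those that one language already gives. The pair `DNF`, `CNF` is the only combination that obstructs exponential gaps. Even when this pair consists of the two prime forms of a monotone function, a `d-DNNF` can need size $N^{\Omega(\log N)}$, and under ETH no deterministic counting method achieves time $N^{o(\log N)}$. We have not determined whether the $\log\log N$ factor in the `FBDD` separation of Proposition 3.2 can be removed.

## Appendix A. Proofs

We first prove seven lemmas. Throughout, a *read-once formula* is a formula with binary $\wedge$ and $\vee$ gates in which each input occurs exactly once, unnegated. Let $T_0$ be a single input, and let

$$T_{d+1}=(T_d\wedge T_d)\vee(T_d\wedge T_d),$$

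where the four copies have disjoint inputs. Thus $T_d$ is a read-once formula with $4^d$ inputs.

A Boolean function of $z_1,\dots,z_m$ has *full degree* if the coefficient of $z_1\cdots z_m$ in its multilinear real polynomial is nonzero. This coefficient is always an integer. For a read-once formula it is $\pm1$, by induction using $p\wedge q=pq$ and $p\vee q=p+q-pq$.

All our languages satisfy polytime conditioning (Darwiche & Marquis, 2002, Proposition 5.1). For `d-DNNF` and for decision diagrams, conditioning does not increase size. We may thus assume that such a sentence mentions only the variables on which its function is defined.

**Lemma A.1** *(a) Every prime implicant of a monotone function is the positive part of some term in any* `DNF` *for it. The dual holds for prime implicates.*

*(b) Let $g_1,\dots,g_{4^d}$ be monotone functions, each with at most $B$ prime implicants and at most $B$ prime implicates, all of length at most $\ell$. Then $T_d(g_1,\dots,g_{4^d})$ has at most $(4B)^{2^d}$ primes of each kind, all of length at most $\ell2^d$. They can be computed from those of the $g_j$ in time polynomial in $\ell$ and $(4B)^{2^d}$.*

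**Proof:** (a) Prime implicants correspond to minimal models. Let a minimal model $x$ satisfy a term $t$ of the `DNF`. Setting only the positive variables of $t$ to true gives a model below $x$, which must be $x$.

(b) Build a positive `DNF` and a positive `CNF` by distributivity. If both have at most $p_i$ members at level $i$, they have at most $2p_i^2$ and $4p_i^2$ members at level $i+1$. So we can take $4p_{i+1}=(4p_i)^2$ with $p_0=B$. Lengths at most double per level. By (a), removing subsumed members leaves the primes. □

**Lemma A.2** *Let $u_1,\dots,u_m:\{0,1\}^X\to\{-1,0,1\}$, where $u_j$ depends only on a set $X_j$ of at most $\ell$ variables. Let $\Gamma=\{0,\dots,\ell\}\times\{-1,1\}$. There are monotone Boolean functions $\varphi_{j,t,\sigma}$ of $X_j$, for $(t,\sigma)\in\Gamma$, such that for every Boolean function $h$ of $m$ inputs,*

$$\sum_{((t_j,\sigma_j))_j\in\Gamma^m}\sigma_1\cdots\sigma_m\;h(\varphi_{1,t_1,\sigma_1},\dots,\varphi_{m,t_m,\sigma_m})\;=\;\lambda\,u_1\cdots u_m,\tag{2}$$

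*where $\lambda$ is the coefficient of $z_1\cdots z_m$ in $h$.*

**Proof:** Let $|x|_j$ be the number of true variables in $X_j$. Define

$$\varphi_{j,t,\sigma}(x)=1\quad\text{iff}\quad |x|_j>t,\ \text{ or }\ |x|_j=t\text{ and }u_j(x)=\sigma .$$

This function is monotone. Indeed, if it is true at $x$ then $|x|_j\ge t$, and raising a variable of $X_j$ makes $|x|_j>t$.

The difference $\varphi_{j,t,1}(x)-\varphi_{j,t,-1}(x)$ equals $u_j(x)$ when $t=|x|_j$ and is zero otherwise. Hence

$$\sum_{(t,\sigma)\in\Gamma}\sigma\,\varphi_{j,t,\sigma}=u_j,\qquad\sum_{(t,\sigma)\in\Gamma}\sigma=0.$$

Expand $h$ into monomials on the left of (2). For each monomial, the sum factors over $j$. The $j$-th factor is $u_j$ if the monomial contains $z_j$, and $0$ if it does not. Only $z_1\cdots z_m$ survives. □

Let $|X|=n$. A *balanced rectangle* is a set $R_1\times R_2$ with $R_1\subseteq\{0,1\}^{V}$ and $R_2\subseteq\{0,1\}^{X\setminus V}$, where $n/3\le|V|\le2n/3$. Different rectangles may use different sets $V$. The next lemma is due to Bova et al. (2016). We give a proof for our size conventions.

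**Lemma A.3** *The models of a* `d-DNNF` *sentence of size $s$ over $n\ge2$ variables form a disjoint union of $O(n(s+1))$ balanced rectangles.*

**Proof:** Assume the sentence is consistent. Eliminate constants, smooth the sentence so that its root mentions all of $X$, and make every internal node binary. This gives an `sd-DNNF` sentence with $O(n(s+1))$ nodes.

For a model $x$, walk down from the root. At an or-node take the unique true child. At an and-node take the child with more variables, breaking ties in a fixed way. Stop at the first node $v$ with at most $2n/3$ variables. The previous node is an and-node with more than $2n/3$ variables, so the variable set $V$ of $v$ has more than $n/3$ elements.

Suppose the walks of $x$ and $x'$ both stop at $v$. Let $x''$ agree with $x'$ on $V$ and with $x$ elsewhere. Then $v$ is true under $x''$. At each and-node on the walk of $x$ above $v$, the other child mentions no variable of $V$, so it stays true. Every node of this walk is therefore true under $x''$, and by determinism it is also the walk of $x''$. So the models that stop at $v$ form a balanced rectangle. □

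Quadratic forms of expanders are a standard source of bounds that hold for all balanced partitions (see Jukna, 2012). We need the following version.

**Lemma A.4** *There is $\beta>0$ such that every sufficiently large even $n$ admits a 3-regular graph $(X,E)$ on $n$ vertices with the following property. For $\chi(x)=(-1)^{\sum_{vw\in E}x_vx_w}$, uniform $x$, and every balanced rectangle $R$,*

$$\big|\mathbb E[\chi\,\mathbf 1_R]\big|\le2^{-\beta n}.$$

**Proof:** For some $\delta>0$ and all large even $n$, there is a 3-regular graph in which every set $S$ of at most $n/2$ vertices has at least $\delta|S|$ outgoing edges (Bollobás, 1988). At least $\delta n/3$ edges then cross the partition of $R$.

Repeatedly pick a crossing edge and discard all edges that touch its endpoints or their neighbours. Each step discards at most 18 edges. We obtain $\rho\ge\delta n/54$ disjoint edges $v_iw_i$, with all $v_i$ on one side, such that $v_iw_j\in E$ only when $i=j$.

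Fix all other variables. Then $\chi\mathbf 1_R$ has the form $A(y)B(z)(-1)^{y\cdot z}$, with $y,z\in\{0,1\}^\rho$ and $|A|,|B|\le1$. The matrix $((-1)^{y\cdot z})$ has operator norm $2^{\rho/2}$, and $A$ and $B$ have Euclidean norm at most $2^{\rho/2}$. The conditional expectation is thus at most $2^{3\rho/2}/4^\rho=2^{-\rho/2}$ in absolute value. Average over the fixed variables and take $\beta=\delta/108$. □

**Lemma A.5** *There is a constant $D$ such that, for every sufficiently large $m$, there are monotone functions $g_1,\dots,g_m$ satisfying the following.*

1. *Each $g_j$ has at most $D$ variables, and each variable occurs in at most three of the $g_j$.*
2. *For every $h$ of full degree, $|h(g_1,\dots,g_m)|_{\texttt{d-DNNF}}\ge2^m$.*

**Proof:** Fix an integer $q\ge1$ with $2\beta q\ge\log(12q+2)+2$. Take the graph of Lemma A.4 with $n=2qm$, and split its $3qm$ edges into groups $E_1,\dots,E_m$ of $3q$ edges each. Let $X_j$ be the set of endpoints of $E_j$, and put

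$$u_j(x)=(-1)^{\sum_{vw\in E_j}x_vx_w}.$$

Then $u_1\cdots u_m=\chi$. Apply Lemma A.2 with $\ell=6q$, so that $|\Gamma|=12q+2$. With fresh variables $y_{j,t,\sigma}$, define

$$g_j=\bigvee_{(t,\sigma)\in\Gamma}\big(y_{j,t,\sigma}\wedge\varphi_{j,t,\sigma}\big).$$

Part 1 holds with $D=18q+2$.

Suppose $h(g_1,\dots,g_m)$ has a `d-DNNF` sentence of size $s$. Setting each $y_{j,t_j,\sigma_j}$ to true and all other $y$-variables to false gives $h(\varphi_{1,t_1,\sigma_1},\dots,\varphi_{m,t_m,\sigma_m})$. Each of these functions therefore has a `d-DNNF` sentence of size at most $s$ over $X$. By Lemma A.3, each is a sum of $O(n(s+1))$ indicators of balanced rectangles.

Multiply (2) by $\chi$ and take expectations. Since $\chi^2=1$ and $\lambda$ is a nonzero integer, Lemma A.4 gives

$$1\le|\lambda|\le(12q+2)^m\cdot O(n(s+1))\cdot2^{-2\beta qm}\le O(m(s+1))\cdot4^{-m}.$$

Hence $s\ge2^m$ for large $m$. □

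We next define the pointer functions. Let $h$ be a read-once formula with $m$ inputs, and let $0<r<K$. Split a set $X$ of $n=3mK$ variables into $K$ *blocks* of $m$ *triples*. The *wire* $w_i$ is $h$ applied to the majorities of the triples of block $i$. Let $\pi$ map the $r$-subsets of $\{1,\dots,K\}$ to $X$. For an assignment whose set of true wires is $S$, put

$$P=\begin{cases}0&\text{if }|S|<r,\\ \text{the value of the variable }\pi(S)&\text{if }|S|=r,\\ 1&\text{if }|S|>r.\end{cases}$$

**Lemma A.6** *The function $P$ is monotone and satisfies the following.*

1. *$ip(P)\le\binom{K+1}{r+1}ip(w_1)^{r+1}$ and $pi(P)\le\binom{K+1}{r}pi(w_1)^{K-r+1}$.*
2. *$|P|_{\texttt{d-DNNF}}=O\big(\binom Kr\,n\big)$.*
3. *Let $0\le e<K-r$. Suppose that for every $x\in X$ and every set $F$ of at most $2e$ wires, some $r$-set $S$ disjoint from $F$ has $\pi(S)=x$. Then $|P|_{\texttt{FBDD}}\ge2^{(e+1)m}$.*

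**Proof:** Checking the three cases of the definition gives

$$
\begin{aligned}
P&=\Big(\bigvee_{|S|=r+1}\ \bigwedge_{i\in S}w_i\Big)\vee\bigvee_{|S|=r}\Big(\pi(S)\wedge\bigwedge_{i\in S}w_i\Big)\\
&=\Big(\bigwedge_{|S|=r-1}\ \bigvee_{i\notin S}w_i\Big)\wedge\bigwedge_{|S|=r}\Big(\pi(S)\vee\bigvee_{i\notin S}w_i\Big).
\end{aligned}
$$

So $P$ is monotone, and part 1 follows by distributivity and Lemma A.1(a).

For part 2, each wire has an `OBDD` of size $O(m)$, obtained by chaining diagrams along the read-once formula. Chaining the wires with a counter gives an `OBDD` of size $O(Kn)$ for "more than $r$ wires are true". For each $r$-set $S$, chaining also gives an `OBDD` $\Delta_S$ of size $O(n)$ for "the set of true wires is $S$". The sentence $\pi(S)\wedge(\Delta_S\mid\pi(S))$ is in `d-DNNF`. These sentences and the counting diagram are pairwise inconsistent, and their disjunction is $P$. Finally, $K\le\binom Kr$.

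For part 3, walk down an `FBDD` for $P$, answering its tests as follows.

- The first variable tested in a triple receives a *free* answer, either 0 or 1.
- The second receives the opposite value.
- The third *finishes* the triple and decides its majority. If this is the last unfinished triple of its block, answer 0 and call the wire *dead*. Otherwise, look at this triple's input in the current simplified copy of $h$ for the block. Answer 1 if its parent is $\wedge$ and 0 if its parent is $\vee$. Then delete that input and contract the parent.

The simplified copy of $h$ for a live wire is always a read-once formula over exactly the unfinished triples. An unfinished triple has majority $v$ when its untested variables are all set to $v$. So a live wire takes the value $v$ when all untested variables of its block are set to $v$. A dead wire is 0.

Stop immediately after the $(e+1)m$-th free answer. Up to that point, fewer than $(e+1)m$ triples are finished, so at most $e$ wires are dead. Completing the answers with zeros gives $P=0$, and completing them with ones gives $P=1$ because $K-e>r$. The walk therefore cannot reach a sink before it stops, and we obtain $2^{(e+1)m}$ walks.

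Two distinct walks $\alpha,\alpha'$ diverge at some variable $x$, say with $\alpha(x)=0$ and $\alpha'(x)=1$. Choose $S$ with $\pi(S)=x$ that avoids all wires dead in either walk. Let $\omega$ set the blocks in $S$ to 1 and the other blocks to 0. Completing either walk by $\omega$ makes $S$ the set of true wires. Hence $(P\mid\alpha)(\omega)=0$ and $(P\mid\alpha')(\omega)=1$. In an `FBDD`, the node reached by a walk $\alpha$ represents $P\mid\alpha$. So all the walks end at different nodes. □

Since there are infinitely many variables, we can always rename the variables of finitely many functions so that they are disjoint and stand in any prescribed relative order under $<$.

**Lemma A.7** *Let $f_0,f_1$ have disjoint variables, let $y$ be a fresh variable that precedes them under $<$, and let $f=(y\wedge f_1)\vee(\neg y\wedge f_0)$. For every language $\mathbf L$, both $|f_0|_{\mathbf L}$ and $|f_1|_{\mathbf L}$ are polynomially bounded in $|f|_{\mathbf L}$. For every $\mathbf L$ other than* `MODS`*, $|f|_{\mathbf L}$ is polynomially bounded in $|f_0|_{\mathbf L}+|f_1|_{\mathbf L}$.*

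**Proof:** The first claim follows by conditioning on $y$.

For the second, a decision node on $y$ suffices in `NNF`, `DNNF`, `d-DNNF` and the decision diagram languages. In `DNF` and `CNF`, add the appropriate literal of $y$ to each term or clause.

Now consider a prime implicate of $f$. If it mentions $y$, the rest of it is a prime implicate of $f_0$ or of $f_1$. Otherwise it is a minimal clause entailed by both functions, hence the disjunction of a prime implicate of each. So $pi(f)\le(pi(f_0)+1)(pi(f_1)+1)$. The case of `IP` is dual. □

### Proof of Proposition 3.1

Let $D$ be as in Lemma A.5, and put $C=D+2$. Let $d$ be the largest integer with $C2^d\le\frac12\log a$, and let

$$p=\left\lfloor\frac{\log b}{C2^d}\right\rfloor,\qquad m=p\,4^d.$$

Then $2\le p\le\sqrt a$. Let $h$ be the disjunction of $p$ copies of $T_d$ on disjoint inputs. It is read-once, so it has full degree. Put $f=h(g_1,\dots,g_m)$, with the $g_j$ of Lemma A.5.

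Each $g_j$ has at most $2^D$ primes of each kind. By Lemma A.1(b), each copy of $T_d$ then yields at most $2^{C2^d}\le\sqrt a$ primes of each kind, of length at most $D2^d$. Therefore

$$ip(f)\le p\sqrt a\le a,\qquad pi(f)\le2^{pC2^d}\le b.$$

The lengths are at most $D2^d=O(\log a)$ and $pD2^d=O(\log b)$, respectively. There are at most $Dm=O(\log a\log b)$ variables.

Finally, $2^d>(\log a)/(4C)$, so

$$m\ \ge\ \frac{2^d\log b}{2C}\ \ge\ \frac{\log a\log b}{8C^2}.$$

Lemma A.5 gives $|f|_{\texttt{d-DNNF}}\ge2^m$. □

### Proof of Proposition 3.2

Apply Lemma A.6 with $h=T_d$, $m=4^d$, $K=8d$, $r=3d$ and $e=d$. Then $n=24d\,4^d$.

Choose the values of $\pi$ independently and uniformly in $X$. For fixed $x$ and $F$ with $|F|\le2d$, at least $\binom{6d}{3d}\ge8^d$ sets of size $r$ avoid $F$. The probability that none is mapped to $x$ is at most

$$\exp(-8^d/n)=\exp\big(-2^d/(24d)\big).$$

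There are at most $n2^{8d}$ pairs $(x,F)$. For large $d$, some $\pi$ therefore meets the condition of part 3, and $|P|_{\texttt{FBDD}}\ge2^{d4^d}=2^{n/24}$.

Part 2 gives `d-DNNF` size $O(2^{8d}n)=O(n^5)$. By Lemma A.1(b), each wire has at most $12^{2^d}$ primes of each kind. Part 1 then bounds both prime forms by $2^{O(d2^d)}=2^{O(\sqrt{n\log n})}$. □

### Proof of Proposition 4.1

Let $\eta$ be the constant of Section 4, and fix an integer $q$ with $(6q+2)^{4/q}\le2^{\eta/3}$.

Consider a 3-CNF formula $\Delta$ with $M\ge q$ clauses over variables $X$. Let $m=4^d$ be the least power of 4 with $qm\ge M$, so that $m\le4M/q$. Distribute the clauses into $m$ groups of at most $q$ clauses, some possibly empty. Let $u_j$ be the 0/1 indicator that group $j$ is satisfied.

Apply Lemma A.2 with $\ell=3q$ and $h=T_d$, and sum (2) over all assignments to $X$. Since $\lambda=\pm1$, the number of models of $\Delta$ is a signed sum of the model counts of

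$$(6q+2)^m\le2^{\eta M/3}$$

monotone functions.

By Lemma A.1(b), the two prime forms of each of these functions have total size $N\le2^{Aq2^d}$, for an absolute constant $A$. They can be constructed in time $2^{O(\sqrt M)}$. Variables that do not occur in them change the count by a known power of two. Moreover,

$$\log^2N\le A^2q^2m\le4A^2qM.$$

Put $\kappa=\eta/(12A^2q)$. A counting algorithm running in time $O(N^{\kappa\log N})$ would handle each function in time $O(2^{\eta M/3})$. It would then count the models of $\Delta$ in time $O(2^{2\eta M/3})$, contradicting ETH. □

### Proof of Proposition 5.1

It suffices to define each family for large $k$ and to check smallness in the listed languages.

**Row 1:** The clause $x_1\vee\dots\vee x_k$ is small in the listed languages and has $2^k-1$ models.

**Rows 2 and 3:** Over the variables $x_1,y_1,\dots,x_k,y_k$, take the function with $k$ models, the $i$-th of which sets exactly $x_i$ and $y_i$ to true. Each of the $2^k$ clauses $v_1\vee\dots\vee v_k$ with $v_i\in\{x_i,y_i\}$ is a prime implicate. This gives row 2. By (1), the function is small in `IP`, `CNF` and $\texttt{OBDD}_<$, so its negation gives row 3.

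**Rows 4 and 5:** Take $\bigwedge_{i\le k}(x_i\vee y_i)$ with $x_1<y_1<x_2<\cdots$. It is small in `PI` and $\texttt{OBDD}_<$. It has $2^k$ prime implicants, so Lemma A.1(a) gives the `DNF` bound. Its dual gives row 5.

**Row 6:** Let $\mathrm{sel}(x;z)$ be true iff at least two of the $x_i$ are true or some $x_i\wedge z_i$ is true, where $x$ and $z$ have length $k$. This monotone function has an ordered decision tree with $O(k^2)$ leaves, which reads $x$ until it sees two ones and then reads at most one $z_i$. So it is small in `OBDD`, and in `PI` and `IP` by Lemma A.1(a). Place all of $z$ before $x$ under $<$. The $2^k$ assignments to $z$ give distinct subfunctions, which yields the $\texttt{OBDD}_<$ bound.

**Row 7:** Index $x$ and $y$ by $\mathbb Z_k$, and consider the $2k$ functions

$$\mathrm{sel}\big(x;(y_{i+t})_i\big),\qquad \mathrm{sel}\big(y;(x_{i+t})_i\big),\qquad t\in\mathbb Z_k.$$

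Combine them by one more $\mathrm{sel}$, using $2k$ fresh selector variables. The result is monotone and has a decision tree with $O(k^3)$ leaves. It is thus small in `FBDD`, `PI` and `IP`.

Given any order, take the shortest prefix that contains $\lceil k/2\rceil$ variables of $x$ or $\lceil k/2\rceil$ variables of $y$. By symmetry, assume the latter. The prefix omits at least $k/2$ variables of $x$. By averaging, for some $t$ there are at least $k/4$ indices $i$ with $y_{i+t}$ in the prefix and $x_i$ outside it. Condition the selectors to obtain $\mathrm{sel}(x;(y_{i+t})_i)$, and set the $x$-variables of the prefix to 0. Distinct assignments to these $y_{i+t}$ give distinct subfunctions, as one sees by making a single $x_i$ true. So every `OBDD` has at least $2^{k/4}$ nodes.

**Row 8:** Use Proposition 3.2 with the largest $d$ such that $d2^d\le\log k$. The three upper bounds are polynomial in $k$. We have $d2^d\ge\frac14\log k$ and $d\le\log\log k$, so $n/24=d4^d\ge\log^2k/(16\log\log k)$.

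**Rows 8a and 8b:** Use Lemma A.6 with $m=K=k$ and $e=0$. For row 8a, let $h$ be the disjunction of its inputs and let $r=3$. For row 8b, let $h$ be their conjunction and let $r=k-3$. For large $k$ we have $\binom k3\ge3k^2=n$, so $\pi$ can be chosen onto, and part 3 gives the bound $2^k$. Part 2 gives a small `d-DNNF`. Since $ip(w_1)=3k$ in row 8a and $pi(w_1)=3k$ in row 8b, part 1 gives the required small prime form.

**Row 9:** Use Proposition 3.1 with $a=b=k$.

**Rows 9a and 9b:** Use Lemma A.5 with $m=k$. For row 9a take $\bigvee_jg_j$, which has $O(k)$ prime implicants.

For row 9b, note that each $g_j$ shares variables with at most $2D$ others. Greedy colouring splits the indices into at most $2D+1$ nonempty classes $J$, within each of which the $g_j$ have disjoint variables. Take

$$\bigvee_J\ \bigwedge_{j\in J}g_j.$$

Writing each $g_j$ in `DNF` gives a `DNNF` sentence of size $O(k)$. Each conjunction has a `CNF` with $O(k)$ clauses, so the function has $O(k^{2D+1})$ prime implicates. In both rows the outer function is read-once, and Lemma A.5 gives the bound $2^k$.

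**Row 10:** Bova et al. (2014) exhibit a family of polynomial `PI` size and exponential `DNNF` size.

**Row 11:** There are $2^{2^k}$ functions of $k$ variables, and `NNF` sentences of size at most $s$ represent only $2^{O((s+1)\log(s+k))}$ of them. For large $k$, some function needs size at least $2^{k/2}$. □

### Proof of Proposition 5.2

**Counting.** One closed set is empty. Two contain `MODS`, namely the set of all languages and the set of all but `PI`. Every other closed set contains `NNF` and meets the chain $\texttt{PI}\Rightarrow\texttt{CNF}$ in one of 3 ways. If it omits `DNNF`, it contains nothing else. If it contains `DNNF`, it meets the chain from $\texttt{OBDD}_<$ to `d-DNNF` in one of 5 ways, and the chain $\texttt{IP}\Rightarrow\texttt{DNF}$ in one of 3 ways. The total is

$$1+2+3\,(1+5\cdot3)=51.$$

An exceptional set is determined by which of `PI`, `IP` and `d-DNNF` it contains, so there are 8.

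**Necessity.** Profiles are closed by (1). A family that is small in `DNF` and `CNF` depends on polynomially many variables, so the size bound of Section 2 gives it `FBDD` size $k^{O(\log^2k)}$. Hence no sharp family has an exceptional profile.

**Realization.** The two closed sets containing `MODS` are realized sharply by a single variable and by row 2. Let $U$ be any other closed set.

Inspection of (1) shows the following about each of the rows 1–11 without a letter. If the row is large in $\mathbf L$, then its closure consists of all languages from which $\mathbf L$ is unreachable. When $\mathbf L\notin U$, that closure contains $U$, because $U$ is closed.

For each $\mathbf L\notin U$, take the corresponding family. Combine these at most eleven families by repeated use of Lemma A.7. The result is small in every language of $U$, and it inherits each of the lower bounds up to a polynomial. Its profile is therefore $U$. This proves part 1. Only rows 8 and 9 have bounds that are not exponential, so it also completes part 3.

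Finally, let $U$ be non-exceptional. If `FBDD` belongs to $U$, rows 8 and 9 are not used, and the family is sharp. Otherwise $U$ omits `CNF` or `DNF`. If it omits `CNF`, it also omits `PI`, and rows 8a and 9a can replace rows 8 and 9. If it omits `DNF`, it also omits `IP`, and rows 8b and 9b can replace them. All the lower bounds used are then exponential, which proves part 2. □
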